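# A Sharp Square-Root Law for Active Learning of Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the guarantee of Zhang et al. (2016) for active learning of a *multi-output Gaussian process* (MOGP) can be improved. Their condition bounds certain variance reductions by $\eta$ times the noise variance. Their greedy algorithm then achieves $(1-1/e)(F^*-N\epsilon)$, where $F^*$ is the optimal value with $N$ observations and $\epsilon=\frac12\log(1+\eta)$. This is vacuous when $F^*\le N\epsilon$. Under the same condition, for fixed $\eta$, we show that the same algorithm has approximation ratio $\Omega(N^{-1/2})$. If $F^*\ge\tau N$, its ratio is at least $(2.417\ldots-o(1))\sqrt{\tau/\eta}$ as $\tau\to0$. We then prove matching lower bounds. Unless P = NP, no polynomial-time algorithm improves the exponent $1/2$ or the constant $2.417\ldots$, and no guarantee of the original form that holds for all $\epsilon$ has a coefficient below $1$ on $N\epsilon$. The hard instances are convolved MOGPs in the plane with Gaussian kernels.

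## 1 Introduction

In environmental sensing, a target phenomenon can often be predicted from auxiliary phenomena that are easier to measure. Choosing auxiliary observations is difficult because they can complement one another: a group may reveal much about the target while each member reveals almost nothing. The usual diminishing-returns analysis of greedy selection then fails.

Zhang et al. (2016) limit this effect by assuming that further observations reduce the posterior variance of an auxiliary measurement only slightly. Their criterion is then $\epsilon$-submodular, and their algorithm, m-Greedy, achieves $(1-1/e)(F^*-N\epsilon)$. The loss $N\epsilon$ grows linearly with the sampling budget, whereas the information available about a target may saturate. So it matters whether this loss comes from the analysis, the algorithm, or the problem.

We find that the variance condition implies much more than $\epsilon$-submodularity. It bounds the total squared partial correlation within a group of observations, so only a few directions can be strongly complementary. After recalling the model (Section 2) and the criterion (Section 3), we use this fact to derive guarantees for m-Greedy that are never vacuous (Section 4). We then construct instances on which every polynomial-time algorithm meets the same limits (Section 5).

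The table summarizes the results, assuming P ≠ NP. Here
$$c_*\triangleq\max_{v>0}\frac{\log^3(1+v)}{2v^2}=0.17117\ldots,$$
logarithms are natural, and $\eta>0$ is fixed in the first three rows.

| Guarantee | Best possible in polynomial time | Attained by |
|---|---|---|
| $\alpha F^*$ when $F^*\ge\tau N$, as $\tau\to0$ | $\alpha\sim\sqrt{\tau/(c_*\eta)}$ | m-Greedy |
| $\alpha(F^*-\beta N)$, as $\alpha\to0$ | $\beta\sim\frac{4}{27}c_*\eta\alpha^2$ | m-Greedy |
| $\alpha F^*$, as $N\to\infty$ | $\alpha=N^{-1/2}$, up to a factor $N^\delta$ for any $\delta>0$ | m-Greedy |
| $F^*-\beta N$, as $\epsilon\to\infty$ | $\beta=\epsilon\pm O(1)$ | subdeterminant maximization |

## 2 Modeling Coexisting Phenomena

**Convolved MOGP (CMOGP).** Let $L_1,L_2,\ldots$ be finitely many independent latent GPs. Each has a Gaussian covariance function with its own diagonal precision matrix. A measurement of type $i$ at location $x$ is
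$$Y_{\langle x,i\rangle}\triangleq\sum_q s_{iq}\int\mathcal N(x-x'\mid 0,P_i^{-1})\,L_q(x')\,dx'+\varepsilon_{\langle x,i\rangle},$$
with real amplitudes $s_{iq}$ and independent Gaussian noise (Álvarez and Lawrence 2011). Zhang et al. present the case of one latent function and state that their results also cover several.

Let $V$ be a finite set of candidate tuples $\langle x,i\rangle$. For $X\subseteq V$, write $X_t$ for its tuples of the target type $t$ and $X_{-t}$ for its auxiliary tuples. Let $\Sigma$ be the covariance matrix of $Y_V$, and $\Sigma_{SS|X}$ that of $Y_S$ given $Y_X$. As in Zhang et al., the smallest noise variance $\sigma^2$ is at least $(2\pi e)^{-1}$.

**Sparse CMOGP.** Given inducing locations $U$, the covariance splits into a part explained by $L_U$ and a residual. The PITC approximation deletes the residual entries between different types, and FITC deletes all off-diagonal residual entries. The exact, PITC and FITC covariances all satisfy $\Sigma\succeq\sigma^2I$. Our guarantees use no other property of the model, and our lower bounds hold for each of the three.

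## 3 Active Learning of CMOGP

The goal is to select $N$ tuples $X$ that maximize the reduction in target entropy,
$$F(X)\triangleq H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)=H(Y_X)-H(Y_{X_{-t}}|Y_{V_t}).\tag{1}$$
This equals criterion (8) of Zhang et al. under the conditional independence properties from which they derive it. Let $F^*\triangleq\max_{|X|=N}F(X)$. The gain from adding a tuple $a\notin X$ is
$$\Delta(a|X)=\begin{cases}H(Y_a|Y_X)&\text{if }a\in V_t,\\ H(Y_a|Y_X)-H(Y_a|Y_{X\cup V_t})&\text{otherwise.}\end{cases}$$
All gains are non-negative, and $F(\emptyset)=0$. The m-Greedy algorithm starts from $\emptyset$ and adds a tuple of largest gain $N$ times.

**Definition 1.** An instance is *$\eta$-admissible* if, for all $\widetilde X\subseteq X\subseteq V$ and $a\in V_{-t}\setminus X$,
$$\Sigma_{aa|\widetilde X\cup(V_t\setminus X_t)}-\Sigma_{aa|X\cup V_t}\le\eta\sigma^2.\tag{2}$$

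This is the hypothesis of Theorem 2 of Zhang et al., with their $\epsilon_1=\eta\sigma^2$ and $\epsilon=\frac12\log(1+\eta)$. They leave the range of $X$ implicit. Our guarantees need (2) only for auxiliary sets $X$ of size below $2N$, and our hard instances satisfy it for every $X$.

## 4 Improved Performance Guarantee

The joint gain of a group can exceed the sum of its individual gains by a large factor only if its inverse correlation matrix has large eigenvalues. Condition (2) bounds these eigenvalues in sum of squares.

**Lemma 1.** *Let $B\succeq I$ be an $n\times n$ covariance matrix with $B_{aa}-1/(B^{-1})_{aa}\le\eta$ for all $a$, and let $R$ be its correlation matrix. Then $R^{-1}\preceq(1+\eta)I+E$ for some $E\succeq0$ with $\|E\|_F^2\le n\eta$.*

**Lemma 2.** *In an $\eta$-admissible instance, let $X$ and $S$ be disjoint sets of size at most $N$, and let $G\triangleq\sum_{a\in S}\Delta(a|X)$. Then*
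$$F(X\cup S)-F(X)\le(1+\eta)G+\min\left\{\sqrt{N\eta}\,G,\ (c_*N\eta)^{1/3}G^{2/3}\right\}.$$

Appendix A proves both lemmas. By comparison, $\epsilon$-submodularity gives the bound $G+N\epsilon$, which does not vanish with $G$.

**Theorem 1 (Performance Guarantee).** *On an $\eta$-admissible instance, the output $X$ of m-Greedy satisfies*

*(a)* $F(X)\ge\left(1-e^{-1/(1+\eta+\sqrt{N\eta})}\right)F^*$;

*(b)* $F(X)\ge\left(1-e^{-1/(1+\eta+\lambda)}\right)\left(F^*-\dfrac{4c_*N\eta}{27\lambda^2}\right)$ *for every $\lambda>0$;*

*(c)* $F^*\le(2+\eta)F(X)+(c_*N\eta)^{1/3}F(X)^{2/3}$.

Appendix B gives the proof. By (b), the additive loss can be made an arbitrarily small fraction of $N\epsilon$ while the factor stays constant.

**A Tight Example.** In all constructions, every noise variance is $\sigma^2=(2\pi e)^{-1}$ and measurements are expressed in units of $\sigma$. A measurement with variance $s$ in these units has entropy $\frac12\log s$.

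Fix integers $N\ge2$ and $b\ge1$, and let $K=b(N-1)+1$. Take $N$ auxiliary and $K$ target measurements,
$$Y_j=\frac{\theta}{\sqrt N}+\sqrt b\,(\xi_j-\bar\xi)+\varepsilon_j,\qquad Y'_l=\frac{\theta}{\sqrt K}+\varepsilon'_l.$$
Here $\theta,\xi_j,\varepsilon_j,\varepsilon'_l$ are independent standard Gaussians, and $\bar\xi$ is the mean of the $\xi_j$. The calculation in Step 1 of Appendix C shows that (2) holds with $\eta=(1+b^2)/N$.

The $\xi$ terms cancel in the sum of all auxiliary measurements. This sum has correlation $1/2$ with the sum of the targets, so $F^*\ge\frac12\log\frac43>\frac17$.

Suppose that only targets have been selected so far, and that $\theta$ has posterior variance $s$. Another target gains $\frac12\log(1+s/K)$. An auxiliary tuple gains at most its information about $\theta$, which is the smaller quantity $\frac12\log(1+s/(K+N-1))$. So m-Greedy selects only targets and obtains $\frac12\log(1+N/K)\le1/b$. Its ratio is below $7/b=7/\sqrt{N\eta-1}$, which matches Theorem 1(a) up to a constant when $\eta\le N$.

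## 5 Hardness of Approximation

Another algorithm could easily find the useful block in this example. To defeat every efficient algorithm, we use many blocks and make it hard to tell which ones belong together.

**Signal Systems.** A *signal system* has a budget $k$, *secrets* $\theta\sim\mathcal N(0,vI_r)$, an independent standard Gaussian *mask* $\omega$, and *signals*
$$z_i\triangleq\theta_{s(i)}+g_i^\top\omega,\qquad\|g_i\|^2\le p.$$
Each secret has its own site in a polynomial-size grid in $\mathbb Z^2$, and each signal sits at the site of its secret. We require that the signals using any one coordinate of $\omega$ lie on a common horizontal or vertical line.

Given $b>0$ and an integer $m\ge1$, set $N\triangleq km$. Replace each signal by a block of $m$ auxiliary measurements, and each secret by $K\triangleq\lceil v\rceil N^4$ target measurements:
$$Y_{ij}\triangleq\frac{z_i}{\sqrt m}+\sqrt b\,(\xi_{ij}-\bar\xi_i)+\varepsilon_{ij},\qquad Y'_{sl}\triangleq\frac{\theta_s}{N\sqrt v}+\varepsilon'_{sl}.\tag{3}$$
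The $\xi_{ij}$ and the noises are independent standard Gaussians, and $\bar\xi_i$ is the mean over block $i$.

A selection $X$ with $|X|\le N$ takes some fraction $\phi_i$ of block $i$, where $\sum_i\phi_i\le k$. Restrict attention to the signals with $\phi_i>0$. Let $A$ be the matrix with $A_{is}=1$ if $s(i)=s$ and $0$ otherwise, and define
$$\Omega\triangleq\operatorname{diag}\!\left(\frac{1+b}{\phi_i}-b\right)+(g_i^\top g_j)_{ij},\qquad\Psi(\phi)\triangleq\tfrac12\log\det(I+vA^\top\Omega^{-1}A).\tag{4}$$

**Lemma 3.** *Let $\eta>\eta_0\triangleq(v+p)/m+b^2(m-1)/m^2$. There is an $\eta$-admissible CMOGP instance in the plane, with tuples indexed as in (3), such that $|F(X)-\Psi(\phi)|\le1/N$ whenever $|X|\le N$. This holds for its exact, PITC and FITC covariances. It can be constructed in time polynomial in the size of the system and in $k,m,b,v,p,1/(\eta-\eta_0)$.*

Appendix C proves this. The square root comes from the form of $\eta_0$. A thinly sampled block is about $b$ times less informative per observation than a full one, and admissibility permits $b\approx\sqrt{m\eta}$.

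We next choose the masks so that, for a satisfiable Label Cover instance, $k$ suitable signals share a mask of low rank. For a highly unsatisfiable instance, the masks remove essentially all the benefit of filling blocks.

**Theorem 2 (Hardness).** *Fix an integer $m\ge1$, numbers $b,v,\delta>0$, and $\eta>(v+120b)/m+b^2(m-1)/m^2$. Among $\eta$-admissible planar CMOGP instances with a constant number of types and latent functions, it is NP-hard to distinguish*
$$F^*\ge\frac N{2m}\big(\log(1+v)-\delta\big)\quad\text{from}\quad F^*\le\frac N{2m}\left(\log\Big(1+\frac v{1+b}\Big)+\delta\right).$$

Appendix D contains the reduction. Taking $m$ large matches Theorem 1, including its constant.

**Corollary 1 (Square-Root Law).** *Assume P ≠ NP, fix $\eta>0$, and consider $\eta$-admissible instances.*

*(a) On instances with $F^*\ge\tau N$, the best polynomial-time approximation ratio is $(1+o(1))\sqrt{\tau/(c_*\eta)}$ as $\tau\to0$.*

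*(b) The infimum of those $\beta$ for which a polynomial-time algorithm guarantees $F(X)\ge\alpha(F^*-\beta N)$ is $(1+o(1))\frac4{27}c_*\eta\alpha^2$ as $\alpha\to0$.*

*In both cases, m-Greedy attains the stated value.*

Taking $m=1$ shows that the original additive term is essentially exact for large $\epsilon$.

**Corollary 2.** *For each fixed $\epsilon>3$, it is NP-hard to distinguish $F^*\ge N(\epsilon-\frac52)$ from $F^*\le\frac N2$ on admissible instances. Hence, unless P = NP, there are no constants $\alpha>0$ and $\beta<1$ for which $F(X)\ge\alpha(F^*-\beta N\epsilon)$ can be guaranteed in polynomial time for every $\epsilon$. Conversely, $F(X)\ge F^*-N\epsilon-\frac N2-o(N)$ can be guaranteed in polynomial time.*

Appendix E derives both corollaries. Finally, the exponent in Theorem 1(a) is optimal.

**Theorem 3.** *Fix $\eta,\delta>0$. Unless P = NP, no polynomial-time algorithm guarantees $F(X)\ge N^{-1/2+\delta}F^*$ on $\eta$-admissible CMOGP instances.*

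The proof, in Appendix F, lets the numbers of types and latent functions grow with the input.

## 6 Discussion

The improvement is already visible at moderate parameter values. Let $\eta=0.1$. If $F^*=N\epsilon$, the earlier guarantee is zero, while Theorem 1(b) with $\lambda=0.65$ gives $0.38F^*$. If $F^*=N\epsilon/100$, then $\lambda=4.5$ still gives $0.12F^*$.

The hard instances use the smallest noise variance that Zhang et al. permit. At a larger noise level, differential entropy rewards every target observation by a constant, even when it is pure noise. The instances also use several latent functions and co-located auxiliary tuples. They therefore address the general guarantee under (2), and leave open whether more is possible with one latent function or under the spacing scheme that Zhang et al. give as a sufficient condition for (2).

## 7 Related Work

Greedy guarantees with a loss of order $N\epsilon$ under additive relaxations of submodularity also appear in dictionary selection (Krause and Cevher 2010) and Gaussian detection (Coutino, Chepuri, and Leus 2017). Das and Kempe (2011) introduced the submodularity ratio and bounded it for regression by a smallest sparse eigenvalue. Our use of the inverse correlation matrix follows their idea. The new step is to control its whole spectrum through (2). Jagalur-Mohan and Marzouk (2021) bound the submodularity ratio of Gaussian mutual information under correlated noise. Hübotter et al. (2024) analyze target-directed GP sampling under submodularity or weak submodularity. We know of no earlier improvement to the guarantee of Zhang et al. under (2) alone.

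The lower bounds of Horel and Singer (2016) and Harshaw et al. (2019) for relaxed submodularity concern set functions given by an oracle, so they do not apply to an explicit Gaussian model. For explicit models, Ye et al. (2021) rule out constant-factor approximation of sensor selection for Kalman filtering. Lin, Mirrokni, and Woodruff (2026) prove a condition-number barrier for sparse least squares under a Small-Set Expansion hypothesis. These results concern other objectives and do not enforce (2).

Our reductions borrow two standard devices. Decoding a labeling from short lists is familiar from the hardness of set cover (see Feige 1998), and encoding exact cover in a regression problem is due to Natarajan (1995). The masks are a Gaussian analogue of those in secret sharing.

## 8 Conclusion

Under the variance condition of Zhang et al., the approximability of MOGP active learning follows a square-root law in the regime where the earlier guarantee is vacuous. Their algorithm attains this law with the best leading constant possible in polynomial time. For large $\epsilon$, their loss $N\epsilon$ is optimal up to $O(N)$. The exact trade-off at intermediate factors, such as $1-1/e$, remains open.

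## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $Q\triangleq B^{-1}$, $D\triangleq\operatorname{diag}(B_{aa})$, $D_0\triangleq\operatorname{diag}(1/Q_{aa})$, and $W\triangleq I-D_0Q$. Then
$$\operatorname{tr}(W^2)\le\operatorname{tr}(WW^\top)\le\operatorname{tr}(WBW^\top)=\operatorname{tr}(B-2D_0+D_0QD_0)=\operatorname{tr}(D-D_0)\le n\eta.$$
The first inequality is Cauchy–Schwarz, and the second uses $B\succeq I$. The last equality holds because $D_0QD_0$ and $D_0$ have the same diagonal.

The symmetric matrix $Q^{1/2}D_0Q^{1/2}-I$ is similar to $-W$. Its positive part $E_0$ therefore satisfies $\|E_0\|_F^2\le\operatorname{tr}(W^2)\le n\eta$. Since $D\preceq D_0+\eta I$ and $Q\preceq I$,
$$Q^{1/2}DQ^{1/2}\preceq Q^{1/2}D_0Q^{1/2}+\eta Q\preceq(1+\eta)I+E_0.$$
Finally, $R^{-1}=D^{1/2}QD^{1/2}$ has the same spectrum as the left side, so the two are orthogonally similar. Conjugating $E_0$ accordingly gives $E$. $\square$

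*Proof of Lemma 2.* Add the auxiliary tuples of $S$ first. Each target tuple $a$ added afterwards gains at most $\Delta(a|X)$, since conditioning reduces entropy. It thus suffices to treat $S\subseteq V_{-t}$.

Let $B\triangleq\Sigma_{SS|X\cup V_t}/\sigma^2\succeq I$. We have $1/(B^{-1})_{aa}=\Sigma_{aa|X\cup V_t\cup(S\setminus\{a\})}/\sigma^2$. So (2), applied to the pair $X_{-t}\subseteq X_{-t}\cup(S\setminus\{a\})$, gives the hypothesis of Lemma 1. Take $D,R,E$ as in that lemma and its proof, and put
$$C\triangleq D^{-1/2}\left(\Sigma_{SS|X}/\sigma^2-B\right)D^{-1/2}\succeq0.$$
Then $\Delta(a|X)=\frac12\log(1+C_{aa})$.

Let $c_j$ be the eigenvalues of $C$, and let $u_j\triangleq c_j/(1+c_j)$. Let $e_j\ge0$ be the diagonal entries of $E$ in an orthonormal eigenbasis of $C$. Hadamard's inequality for $I+C$ and Lemma 1 give
$$\sum_ju_j\le\sum_j\log(1+c_j)\le2G,\qquad\sum_je_j^2\le N\eta.\tag{5}$$
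Now,
$$\begin{aligned}F(X\cup S)-F(X)&=\tfrac12\log\det(I+C^{1/2}R^{-1}C^{1/2})\\&\le\tfrac12\sum_j\log\big(1+(1+\eta+e_j)c_j\big)\\&=\tfrac12\sum_j\big[\log(1+c_j)+\log(1+\eta u_j+e_ju_j)\big]\\&\le(1+\eta)G+\tfrac12\sum_j\log(1+e_ju_j).\end{aligned}$$
The first equality expands $H(Y_S|Y_X)-H(Y_S|Y_{X\cup V_t})$. The first inequality combines Lemma 1 with Hadamard's inequality in the eigenbasis of $C$. The second uses $\log(1+x+y)\le x+\log(1+y)$ and (5).

Since $e_j\le\sqrt{N\eta}$, the last term is at most $\sqrt{N\eta}\,G$. Also, $\log(1+x)\le(2c_*x^2)^{1/3}$ by the definition of $c_*$. Hölder's inequality and (5) then bound the same term by
$$\tfrac12(2c_*)^{1/3}\Big(\sum_je_j^2\Big)^{1/3}\Big(\sum_ju_j\Big)^{2/3}\le(c_*N\eta)^{1/3}G^{2/3}.\qquad\square$$

## B Proof of Theorem 1

Let $X^k$ be the selection after $k$ steps, let $d_k\triangleq F(X^{k+1})-F(X^k)$, and let $X^*$ be optimal. Apply Lemma 2 to $X^k$ and $S=X^*\setminus X^k$. The greedy rule gives $G\le Nd_k$, so monotonicity of $F$ yields
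$$F^*-F(X^k)\le(1+\eta)Nd_k+\min\left\{\sqrt{N\eta}\,Nd_k,\ (c_*N\eta)^{1/3}(Nd_k)^{2/3}\right\}.\tag{6}$$
Some $k<N$ has $Nd_k\le F(X)$. Using this $k$ proves (c).

By the AM–GM inequality, $(c_*N\eta)^{1/3}y^{2/3}\le\lambda y+4c_*N\eta/(27\lambda^2)$ for all $y\ge0$. Hence (6) gives $F^*-\nu-F(X^k)\le\mu Nd_k$ for both
$$(\mu,\nu)=\left(1+\eta+\sqrt{N\eta},\ 0\right)\quad\text{and}\quad(\mu,\nu)=\left(1+\eta+\lambda,\ \frac{4c_*N\eta}{27\lambda^2}\right).$$
As in Nemhauser, Wolsey, and Fisher (1978), the gaps $\zeta_k\triangleq F^*-\nu-F(X^k)$ then satisfy $\zeta_{k+1}\le(1-1/(\mu N))\zeta_k$. If $\zeta_0\ge0$, this gives $\zeta_N\le e^{-1/\mu}\zeta_0$, which proves (a) and (b). If $\zeta_0<0$, the claim follows from $F(X)\ge0$. $\square$

## C Proof of Lemma 3

We first analyze the ideal model (3) and then approximate it by a CMOGP.

*Step 1: Admissibility.* An auxiliary tuple $a$ has
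$$\Sigma_{aa}\le\frac{v+p}{m}+1+b-\frac bm.$$
Given $\theta$ and $\omega$, its block is independent of all other measurements and has covariance $I+b(I-\mathbf1\mathbf1^\top/m)$. The inverse of this matrix has diagonal entries $(b+m)/(m(1+b))$. Since further conditioning only reduces variance, $\Sigma_{aa|V\setminus\{a\}}\ge m(1+b)/(b+m)$. Therefore
$$\Sigma_{aa}-\Sigma_{aa|V\setminus\{a\}}\le\frac{v+p}m+\frac{b^2(m-1)}{m(b+m)}\le\eta_0.$$
The left side dominates the left side of (2) for every $\widetilde X$ and $X$.

*Step 2: The criterion.* Differences between selected measurements of one block are uncorrelated with $\theta$ and with the sum of the selected measurements in every block. So these sums are sufficient for $\theta$. The sum in block $i$, divided by $\phi_i\sqrt m$, equals $z_i$ plus independent noise of variance
$$\frac{\phi_im\,(1+b(1-\phi_i))}{\phi_i^2m}=\frac{1+b}{\phi_i}-b.$$
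Thus $I(\theta;Y_{X_{-t}})=\Psi(\phi)$.

Auxiliary and target measurements are independent given $\theta$. Given $Y_{V_t}$, the secrets have covariance $v'I$ with $v'\le vN^2/K\le N^{-2}$. Hence
$$0\le\Psi(\phi)-F(X_{-t})=I(\theta;Y_{X_{-t}}|Y_{V_t})\le\frac{v'}2\operatorname{tr}(A^\top\Omega^{-1}A)\le\frac1{2N}.$$
The last inequality uses $\Omega\succeq\operatorname{diag}(1/\phi_i)$ and $\sum_i\phi_i\le N$. Each selected target adds between $0$ and $\frac12\log(1+N^{-2})$ to $F$. It follows that $|F(X)-\Psi(\phi)|\le1/(2N)$.

*Step 3: Realization.* Each noise-free measurement in (3) is a linear combination of independent standard Gaussians. Attach $\theta_s/\sqrt v$ and the $\xi_{ij}$ to their sites, and each coordinate of $\omega$ to its line. Number the variables at each site, with the secret first, and number those on each line.

Let $h>0$ be small. For each $j$, introduce three latent functions with covariance $\exp(-\frac12(x-x')^\top P(x-x'))$:

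- $P=\operatorname{diag}(1/h,1/h)$ represents the $j$-th variables of all sites;
- $P=\operatorname{diag}(1/h,h)$ represents the $j$-th variables of all vertical lines;
- $P=\operatorname{diag}(h,1/h)$ represents the $j$-th variables of all horizontal lines.

At the sites, their covariances differ from the intended values $0$ and $1$ by $h$ times a polynomial factor at most.

Use the smoothing kernels $s_{iq}\,\mathcal N(x\mid0,h^2I)$, with the coefficients in (3) as amplitudes. Place each auxiliary tuple at its site. Its type is determined by its amplitude vector and its index within the site. Place the target tuples at distinct points within distance $h$ of their sites. They share one amplitude vector and so form one type. Let $U$ be the set of sites.

For $h\le1$, every latent function satisfies $\mathbb E(L_q(x)-L_q(x'))^2\le\|x-x'\|^2/h$. By Jensen's inequality, its smoothed value at a tuple differs from its value at the tuple's site by at most $3h$ in mean square. Thus the exact covariance is within $\sqrt h$ times a polynomial factor of the ideal one. The noise-free residual covariances given $L_U$ obey the same bound, so the PITC and FITC covariances are also this close. An inverse-polynomial $h$ makes the error in operator norm at most any prescribed inverse-polynomial $\rho$. Rounding the parameters to polynomially many bits can be included in $\rho$.

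The ideal and realized covariances both dominate $I$, so each is at most $1+\rho$ times the other. A conditional variance is a minimum of the associated quadratic form, so it changes by a factor of at most $1+\rho$. By (1) and the chain rule, $F(X)$ changes by at most $N\rho$. The left side of (2) changes by at most $2\rho\max_a\Sigma_{aa}$. Choose $\rho$ so that these errors are at most $1/(2N)$ and $\eta-\eta_0$, respectively. $\square$

## D Proof of Theorem 2

The reduction uses two published results.

**Label Cover** (Arora et al. 1998; Feige 1998; Raz 1998). An instance is a simple bipartite graph with a set of allowed label pairs for each edge. A labeling of the vertices satisfies an edge if it gives its endpoints an allowed pair. There is a constant $c>0$ such that, for each fixed integer $\ell\ge1$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-c\ell}$ fraction can. This holds with left degree $3^\ell$, right degree $5^\ell$, at most $7^\ell$ labels per vertex, and at most $7^\ell$ allowed pairs per edge.

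**Restricted eigenvalues** (Raskutti, Wainwright, and Yu 2010, Theorem 1). There are universal constants $c_1,c_2>0$ such that an $n\times J$ matrix $Z$ of independent standard Gaussians satisfies, with probability at least $1-c_1e^{-c_2n}$,
$$\frac{\|Zx\|_2}{\sqrt n}\ge\frac14\|x\|_2-9\sqrt{\frac{\log J}n}\,\|x\|_1\quad\text{for all }x\in\mathbb R^J.$$

**Lemma 4.** *If $J\ge2$ and $n/\log J$ exceeds a universal constant, then there are $f_1,\ldots,f_J\in\mathbb Q^n$ with $\|f_j\|^2\le60$ and*
$$\|x\|_2^2\le\Big\|\sum_jx_jf_j\Big\|^2+\frac{3000\log J}n\|x\|_1^2\quad\text{for all }x\in\mathbb R^J.$$

*Proof.* By the chi-squared tail bound and a union bound, some $Z$ satisfies the restricted eigenvalue inequality and has all squared column norms at most $1.5n$. Let the $f_j$ be the columns of $6Z/\sqrt n$, so that $\|f_j\|^2\le54$. Rearranging and squaring gives
$$\tfrac98\|x\|_2^2\le\Big\|\sum_jx_jf_j\Big\|^2+\frac{2916\log J}{n}\|x\|_1^2.$$
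The slack in both bounds allows rational approximation. $\square$

*Main Proof.* Because of the slack in $\eta$ and $\delta$, we may assume that $b$ and $v$ are rational. We will choose $\gamma\in(0,\frac12)$ small and then $\ell$ large, both depending only on the fixed parameters.

*Construction.* Take a Label Cover instance with $r$ edges, and set $k=r$. Number the vertices on each side. Give each edge $s=(u,w)$ a secret $\theta_s$ at site $(u,w)$.

For each vertex $u$ and each of its labels $a$, let $\omega_{u,a}$ be an independent standard Gaussian vector of dimension $n_u\triangleq\lfloor\gamma\deg u\rfloor$. For each edge $s=(u,w)$ and each allowed pair $(a,a')$, create a signal
$$z_i\triangleq\theta_s+\sqrt b\left(f_{u,i}^\top\omega_{u,a}+f_{w,i}^\top\omega_{w,a'}\right).$$
We say that $i$ *uses* $(u,a)$ and $(w,a')$. Let $\mathcal I(u,a)$ be the set of signals using $(u,a)$. It has at most $J\triangleq35^\ell$ elements. Choose the vectors $f_{u,i}$ for $i\in\mathcal I(u,a)$ to be distinct members of the family in Lemma 4 with $n=n_u$. For large $\ell$, that lemma applies and gives
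$$\sum_{i\in\mathcal I(u,a)}x_i^2\le\Big\|\sum_{i\in\mathcal I(u,a)}x_if_{u,i}\Big\|^2+\frac\Lambda{\deg u}\Big(\sum_{i\in\mathcal I(u,a)}|x_i|\Big)^2,\qquad\Lambda\triangleq\frac{6000\,\ell\log35}\gamma.\tag{7}$$

Only two families are needed, one for each degree. They have constant size and can be built into the reduction, which is therefore deterministic. We have a signal system with $p=120b$, so Lemma 3 applies. The number of variables per site or line and the number of amplitude vectors are bounded independently of $r$. Hence so are the numbers of latent functions and types.

*Completeness.* Given a labeling that satisfies every edge, select the full blocks of the $r$ signals that agree with it. Then $A=I$, and $\Omega-I$ is positive semidefinite of rank at most $\sum_un_u\le2\gamma r$. Thus $\Omega^{-1}$ has eigenvalue $1$ with multiplicity at least $(1-2\gamma)r$, and
$$\Psi(\phi)\ge\frac r2(1-2\gamma)\log(1+v).\tag{8}$$

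*Soundness.* Suppose that no labeling satisfies more than $2^{-c\ell}r$ edges. Fix fractions $\phi_i\in[0,1]$ with $\sum_i\phi_i\le r$, and discard the signals with $\phi_i=0$. Call $(u,a)$ *light* if
$$\sum_{i\in\mathcal I(u,a)}\phi_i\le\frac{\gamma\deg u}{2\Lambda},$$
and *heavy* otherwise. Call a signal *masked* if it uses a light pair, and *exposed* otherwise.

We first show that the fraction $q$ of edges with an exposed signal is small. Let $h_u$ be the number of heavy pairs at $u$. Each signal uses two pairs, so
$$\sum_{\text{edges }(u,w)}(h_u+h_w)=\sum_uh_u\deg u\le\frac{4\Lambda r}\gamma.$$
If $q>0$, then at least $qr/2$ of the edges with an exposed signal have $h_u+h_w\le8\Lambda/(\gamma q)$. Give each vertex with $h_u>0$ an independent, uniformly random heavy label. Each of these edges is then satisfied with probability at least $1/(h_uh_w)\ge(\gamma q/(4\Lambda))^2$. Consequently,
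$$q^3\le32\Lambda^2\gamma^{-2}2^{-c\ell},\tag{9}$$
which tends to $0$ as $\ell\to\infty$ for fixed $\gamma$.

Next we bound $\Omega$ from below. For a light pair, Cauchy–Schwarz bounds the last term of (7) by $\frac\gamma2\sum_{i\in\mathcal I(u,a)}x_i^2/\phi_i$. Every masked signal uses one or two light pairs, so summing (7) over the light pairs gives
$$\sum_{i\text{ masked}}x_i^2\le\frac1b\Big\|\sum_ix_ig_i\Big\|^2+\gamma\sum_{i\text{ masked}}\frac{x_i^2}{\phi_i}.$$
Substitute this into (4), and use $(1+b)/\phi_i-b\ge1/\phi_i$ for the exposed signals. The result is
$$x^\top\Omega x\ge(1+b-\gamma b)\sum_{i\text{ masked}}\frac{x_i^2}{\phi_i}+\sum_{i\text{ exposed}}\frac{x_i^2}{\phi_i}\quad\text{for all }x.$$

Let $\mu_s$ and $\nu_s$ be the sums of $\phi_i$ over the masked and the exposed signals of edge $s$, respectively. Inverting the last bound gives $A^\top\Omega^{-1}A\preceq\operatorname{diag}\big(\mu_s/(1+b-\gamma b)+\nu_s\big)$. Therefore
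$$\begin{aligned}\Psi(\phi)&\le\frac12\sum_s\log\Big(1+\frac{v\mu_s}{1+b-\gamma b}\Big)+\frac12\sum_s\log(1+v\nu_s)\\&\le\frac r2\left[\log\Big(1+\frac v{1+b-\gamma b}\Big)+q\log\Big(1+\frac vq\Big)\right],\end{aligned}\tag{10}$$
where the last term is $0$ if $q=0$. The first inequality uses $1+x+y\le(1+x)(1+y)$. The second is Jensen's inequality, since $\sum_s\mu_s\le r$, $\sum_s\nu_s\le r$, and only $qr$ of the $\nu_s$ are nonzero.

Recall that $r=N/m$. Choose $\gamma$ small and then, using (9), choose $\ell$ large, so that (8) and (10) are within $r\delta/4$ of $\frac r2\log(1+v)$ and $\frac r2\log(1+v/(1+b))$, respectively. Since $r\ge3^\ell$, the error $1/N$ of Lemma 3 is also at most $r\delta/4$ for large $\ell$. $\square$

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We begin with m-Greedy. Let $\rho\triangleq F(X)/F^*$ and $\rho_0\triangleq\sqrt{\tau/(c_*\eta)}$. If $F^*\ge\tau N$, then Theorem 1(c) gives
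$$1\le(2+\eta)\rho+(\rho/\rho_0)^{2/3}.$$
So either $\rho\ge\rho_0$ or $(\rho/\rho_0)^{2/3}\ge1-(2+\eta)\rho_0$. In both cases $\rho\ge(1-o(1))\rho_0$, as (a) requires. For (b), apply Theorem 1(b) with $\lambda$ chosen to make the factor equal to $\alpha$. Then $\lambda=(1+o(1))/\alpha$.

For the lower bounds, let $v$ attain the maximum defining $c_*$, so that $v\approx1.397$. For large $m$, Theorem 2 applies with $b=\sqrt{m\eta}-60$ and $\delta=1/m$, because $v+120b+b^2<(b+60)^2$. It separates $F^*\ge y_mN$ from $F^*\le y'_mN$, where
$$y_m\sim\frac{\log(1+v)}{2m},\qquad y'_m\sim\frac v{2m\sqrt{m\eta}}\sim\frac{y_m^{3/2}}{\sqrt{c_*\eta}}.$$
Given a small $\tau$, take the largest $m$ with $y_m\ge\tau$. Then $y_m\sim\tau$, so it is NP-hard to distinguish
$$F^*\ge\tau N\quad\text{from}\quad F^*\le(1+o(1))\,\tau N\sqrt{\tau/(c_*\eta)}.$$
An algorithm with a better ratio would distinguish these cases by the value of its output. This proves (a).

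For (b), take $\tau=\frac49c_*\eta\alpha^2$. Unless P = NP, a guarantee of $\alpha(F^*-\beta N)$ forces $\alpha(\tau-\beta)\le(\frac23+o(1))\alpha\tau$. Thus $\beta\ge(\frac13-o(1))\tau$, as claimed. $\square$

*Proof of Corollary 2.* Apply Theorem 2 with $m=1$, $b=v=\eta/122$ and $\delta=0.1$. The two thresholds for $F^*/N$ satisfy
$$\tfrac12(\log(1+v)-\delta)\ge\epsilon-\tfrac12\log122-0.05>\epsilon-\tfrac52,\qquad\tfrac12\Big(\log\Big(1+\frac v{1+b}\Big)+\delta\Big)<\tfrac12.$$
For $\alpha>0$ and $\beta<1$, we have $\alpha(\epsilon-\frac52-\beta\epsilon)>\frac12$ once $\epsilon$ is large. The corresponding guarantee would then distinguish the two cases.

For the converse, let $D$ be diagonal, with $D_{aa}=(2\pi e)^{-1}$ for target tuples and $D_{aa}=\Sigma_{aa|V_t}$ for auxiliary tuples. Define
$$\widetilde F(X)\triangleq\tfrac12\log\det\big(D^{-1/2}\Sigma D^{-1/2}\big)_{XX}=H(Y_X)-\sum_{a\in X_{-t}}H(Y_a|Y_{V_t}).$$
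By (1) and the chain rule, $F(X)-\widetilde F(X)$ is a sum of at most $N$ terms $H(Y_a|Y_{V_t})-H(Y_a|Y_{V_t\cup S})$ with $S\subseteq V_{-t}\setminus\{a\}$. By (2), each term lies in $[0,\epsilon]$.

Nikolov (2015, Theorem 4) gives a deterministic polynomial-time algorithm that approximates the largest $N\times N$ principal minor of a positive semidefinite matrix within a factor $e^{N+o(N)}$. Its output $X$ satisfies
$$F(X)\ge\widetilde F(X)\ge\widetilde F(X^*)-\tfrac N2-o(N)\ge F^*-N\epsilon-\tfrac N2-o(N).\qquad\square$$

## F Proof of Theorem 3

Exact Cover by 3-Sets asks whether $k$ of the given triples $T_i\subseteq\{1,\ldots,3k\}$ cover all $3k$ elements. It is NP-complete (Garey and Johnson 1979), and we may assume that $k$ is large. Let
$$d\triangleq\lceil3/\delta\rceil,\qquad b\triangleq k^d,\qquad m\triangleq\lceil(b+2)^2/\eta\rceil.$$
Use budget $k$ and a single secret with $v=1$. Create one signal per triple, with
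$$g_i\triangleq\sqrt b\,\left(\mathbf1_{T_i}-\mathbf1/k\right)\in\mathbb R^{3k},\qquad\|g_i\|^2\le3b.$$
Here $\eta_0\le(1+3b+b^2)/m\le\eta-1/m$, so Lemma 3 produces an $\eta$-admissible instance in polynomial time. With a single secret,
$$\Psi(\phi)=\tfrac12\log\left(1+\mathbf1^\top\Omega^{-1}\mathbf1\right),\qquad\frac1{\mathbf1^\top\Omega^{-1}\mathbf1}=\min_{\sum_ix_i=1}x^\top\Omega x.$$

Suppose that a cover exists. Select its $k$ blocks in full, and put $x_i=1/k$ on them. Then $\sum_ix_ig_i=0$ and $x^\top\Omega x=1/k$. Hence $F^*\ge\frac12\log(1+k)-1/N\ge1$.

Now suppose that no cover exists. Fix a nonzero $\phi$ with $\sum_i\phi_i\le k$, and a vector $x$ on its support with $\sum_ix_i=1$. By (4), $x^\top\Omega x\ge b\Gamma^2$, where $\Gamma\ge0$ is defined by
$$\Gamma^2\triangleq\sum_ix_i^2\,\frac{1-\phi_i}{\phi_i}+\Big\|\sum_ix_i\mathbf1_{T_i}-\frac{\mathbf1}k\Big\|^2.$$
At most $k$ triples have $\phi_i>k/(k+1)$, so some element $j$ lies in none of them. Every triple containing $j$ then has $\phi_i/(1-\phi_i)\le(k+1)\phi_i$. It follows that
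$$\frac1k\le\Gamma+\sum_{i:\,j\in T_i}|x_i|\le\Gamma+\Gamma\sqrt{k(k+1)}\le3k\Gamma.$$
The first inequality reads off coordinate $j$ of the norm in $\Gamma^2$. The second is Cauchy–Schwarz against the first sum in $\Gamma^2$.

Thus $\mathbf1^\top\Omega^{-1}\mathbf1\le9k^4/b$, and
$$F^*\le\frac{9k^4}{2b}+\frac1N=O(k^{4-d}).$$
Since $N=\Theta(k^{2d+1})$ and $\delta(2d+1)>\frac92$, this is $o(N^{-1/2+\delta})$. An algorithm with ratio $N^{-1/2+\delta}$ would therefore decide Exact Cover by 3-Sets. $\square$
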